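# SPONGE at the threshold: sharp sparsity limits and exact recovery for signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse a signed graph can be before the SPONGE spectral clustering method breaks down, and how many vertices it misclassifies when it does not. In the signed stochastic block model with edge probability $p\sim a\log n/n$, earlier guarantees control the SPONGE eigenspace once $a$ exceeds a large constant. We find the critical value of $a$, for any fixed number of clusters with arbitrary fixed proportions. Above it the eigenspace converges to its population counterpart, and below it their largest principal angle tends to $\pi/2$. For equal clusters and the default parameters, the critical value is $1/2$ at every noise level, so the method works on the giant component before the graph is connected. For equal clusters we also obtain the exact misclassification exponent and the exact recovery threshold. The default parameters are strictly suboptimal, while an explicit alternative choice attains the information-theoretic limit without any refinement step.

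## 1 Introduction

In a signed network each edge records either agreement or disagreement between its endpoints. Trust networks and thresholded correlation matrices are standard examples. Clustering such a network means finding groups with mostly positive edges inside them and mostly negative edges between them.

SPONGE, due to Cucuringu, Davies, Glielmo and Tyagi [3], does this by applying $k$-means to the bottom eigenvectors of a matrix pencil with two parameters $\tau^+,\tau^-$. Their main theorem treats two equal clusters in a signed stochastic block model (SSBM). It shows that the bottom eigenspace is close to its population version when $p\ge c'\log n/n$. The constant $c'$ diverges as the required error tends to zero. It is also very large: in their variant covering the default $\tau^\pm=1$, its explicit value exceeds $10^{13}$. This leaves open where the method starts to work, when it recovers the clusters exactly, and how it should be tuned.

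**Contributions.**

- We identify the critical constant in the condition $p\gtrsim\log n/n$, with a matching converse, for any fixed $k$ and any fixed cluster proportions (Theorem 1).
- Above this constant we give an entrywise formula for the generalized eigenvectors. It remains valid below the connectivity threshold, without trimming or added edge weights (Theorem 2).
- For equal clusters we determine the exponent of the number of misclassified vertices and the threshold for exact recovery (Theorem 3).
- We characterize the parameters for which this exponent is information-theoretically optimal, and exhibit a choice that attains the exact recovery limit (Corollary 1).

**Paper outline.** Section 2 reviews earlier work and Section 3 recalls the algorithm. Sections 4 and 5 state the results on eigenvectors and on misclassification. Section 6 lists open questions. The proofs are in the appendices.

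**Notation.** The signed graph $G$ has vertex set $[n]$ and adjacency matrix $A=A^+-A^-$. Its positive and negative subgraphs have degrees $d_i^\pm$, degree matrices $D^\pm$ and Laplacians $L^\pm=D^\pm-A^\pm$. We put $d_i=d_i^++d_i^-$ and $D=D^++D^-$, and write $j\sim i$ if $A_{ij}\ne0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Eigenvalues are listed in increasing order. Constants $c,C>0$ depend only on fixed parameters and may change from line to line. "With high probability" (whp) means with probability tending to one.

## 2 Related literature

The closest work after [3] is by Cucuringu, Singh, Sulem and Tyagi [4]. They analyze the normalized variant SPONGE$_{sym}$ for $k$ unequal clusters when $p\gtrsim\log n/n$, and a regularized variant for sparser graphs. Their results are sufficient conditions, and their misclassification bounds are derived from eigenspace distances. Wang, Wang and So [12] observed numerically, in a more general signed model, that SPONGE falls short of the exact recovery limit.

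**Statistical limits.** The SSBM is a labeled block model. Its exact recovery threshold follows from Jog and Loh [11], and its optimal misclassification rate from Yun and Proutière [13], who attain it by iterative refinement. Spectral methods based on weighted adjacency matrices reach the exact recovery threshold in censored and labeled models [7, 9]. We use these limits as benchmarks; our results concern what SPONGE itself achieves.

**Techniques.** Our leave-one-out argument and its row concentration bound follow Abbe, Fan, Wang and Zhong [1]. Deng, Ling and Strohmer [6] adapted that method to Laplacians of connected unsigned two-block models, using approximations that retain the random degrees, as ours does. Zhang [14] found matching error exponents for adjacency spectral clustering.

Hoffman, Kahle and Paquette [10] treated low-degree vertices separately to control the normalized Laplacian of the Erdős–Rényi giant component down to average degree $\frac12\log n$. Ducatez and Rivier [8] showed that pendant paths determine the Laplacian spectral gap below connectivity, with transitions at $(\log n)/m$. Zhang and Rohe [15] discuss the effect of such dangling sets on clustering. The pendant trees below are the signed counterpart of this mechanism.

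## 3 The SPONGE generalized eigenproblem

For $\tau^+,\tau^->0$, let
$$Q=L^++\tau^-D^-,\qquad P=L^-+\tau^+D^+,\qquad T=P^{-1/2}QP^{-1/2}.$$
An isolated vertex makes $P$ singular. We therefore form $T$ on the largest connected component $\Gamma$ of $G$, and pad vectors with zeros outside $\Gamma$. For connected $G$ this is the operator of [3].

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $T$, and let $V_r(T)$ contain orthonormal eigenvectors for the first $r$ of them. SPONGE applies $k$-means to the rows of $P^{-1/2}V_r(T)$, with $r=k$ or $r=k-1$. Vertices outside $\Gamma$ receive arbitrary labels.

We split the pencil into its diagonal and off-diagonal parts. With $\alpha=1-\lambda\tau^+$ and $\beta=\tau^--\lambda$,
$$M(\lambda):=Q-\lambda P=\Delta(\lambda)-W(\lambda),\qquad \Delta(\lambda)=\alpha D^++\beta D^-,\qquad W(\lambda)=A^+-\lambda A^-.$$
The diagonal entries of $\Delta(\lambda)$ are denoted by $\Delta_i(\lambda)$.

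## 4 Sharp analysis of SPONGE under the SSBM

### 4.1 Signed stochastic block model

Fix $k\ge2$, $\eta\in[0,1/2)$, $\tau^\pm>0$, and positive proportions $\pi_1,\dots,\pi_k$ summing to one. Cluster $\mathcal C_b$ has $\pi_bn$ vertices, and $Z\in\{0,1\}^{n\times k}$ is the membership matrix. Put
$$B^+=\eta\mathbf 1\mathbf 1^T+(1-2\eta)I,\qquad B^-=\mathbf 1\mathbf 1^T-B^+,\qquad \delta^\pm=B^\pm\pi,\qquad \Pi=\operatorname{diag}(\pi).$$
Independently over pairs, $i\in\mathcal C_b$ and $j\in\mathcal C_h$ are joined by an edge of sign $\pm$ with probability $pB^\pm_{bh}$. Throughout,
$$d=np,\qquad d/\log n\to a\in(0,\infty].$$

Let $\bar T$ be formed from $\mathbb EP$ and $\mathbb EQ$ on all $n$ vertices. Its limiting spectrum is described by the $k\times k$ matrices
$$\mathsf Q=\operatorname{diag}(\delta^++\tau^-\delta^-)-B^+\Pi,\qquad \mathsf P=\operatorname{diag}(\delta^-+\tau^+\delta^+)-B^-\Pi .$$
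Both $\Pi\mathsf Q$ and $\Pi\mathsf P$ are a Laplacian plus a positive diagonal matrix. So there are $0<\mu_1\le\dots\le\mu_k$ and vectors $u_l$ with $\mathsf Qu_l=\mu_l\mathsf Pu_l$ and $u_l^T\Pi\mathsf Pu_{l'}=\mathbf 1_{l=l'}$. The $\mu_l$ are the limiting eigenvalues of $\bar T$ on the range of $Z$. The rest of its spectrum starts, in the limit, at
$$\rho=\min_b\frac{\delta_b^++\tau^-\delta_b^-}{\delta_b^-+\tau^+\delta_b^+}.$$
We call $r\le k$ *admissible* if $\mu_r<\min\{\mu_{r+1},\rho\}$, where $\mu_{k+1}=\infty$. For two equal clusters, $r=2$ is admissible exactly when $\tau^-<\tau^+$. This is the setting of [3, Theorem 1].

### 4.2 Theoretical results for the eigenvectors

Two kinds of local structure can create eigenvalues below $\mu_r$.

The first is a *pendant tree*: a signed tree $F$ on $\{0,1,\dots,j\}$, $j\ge1$, whose root $0$ is a leaf. Let $Q_F,P_F$ be its matrices $Q,P$ with row and column $0$ deleted. The matrix $P_F$ is positive definite, since a null vector must be constant along edges and vanish at the root. Let $\kappa_m$ be the smallest generalized eigenvalue of $(Q_F,P_F)$ over the finitely many pendant trees with $j\le m$. Then
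$$\min\{\tau^-,1/\tau^+\}=\kappa_1\ge\kappa_2\ge\cdots.$$
A constant test vector on a positive path gives $\kappa_m\le1/((2m-1)\tau^+)$. Hence $m(\lambda)=\min\{m:\kappa_m\le\lambda\}$ is finite for every $\lambda>0$.

The second is a single vertex with $\Delta_i(\lambda)\le0$. Its large deviation rate is
$$J(\lambda)=\min_b\ \sup_{t\ge0}\Big[\delta_b^+(1-e^{-t\alpha})+\delta_b^-(1-e^{-t\beta})\Big].$$
For $\kappa_1\le\lambda<\rho$ we have $0<J(\lambda)<1$, because the bracket has positive slope at $t=0$ and one of $\alpha,\beta$ is nonpositive. Define
$$a^*(\lambda)=\begin{cases}1/m(\lambda),&0<\lambda<\kappa_1,\\ 1/J(\lambda),&\kappa_1\le\lambda<\rho.\end{cases}$$

The function $J$ is nonincreasing and lower semicontinuous. On $(\kappa_1,\rho)$ it is continuous, since $\alpha\beta<0$ there and the maximizer in $t$ is finite and varies continuously. So $a^*$ is nondecreasing and right-continuous, and its left limit $a^*(\lambda-)$ equals $a^*(\lambda)$ unless $\lambda\in\{\kappa_1,\kappa_2,\dots\}$.

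**Theorem 1.** *Let $r$ be admissible. Then $P$ is positive definite on $\Gamma$ whp, and the following hold.*

*(i) If $a>a^*(\mu_r)$, then whp*
$$\|(I-V_r(T)V_r(T)^T)V_r(\bar T)\|\le C/\sqrt d.$$

*(ii) If $a<a^*(\mu_r-)$, then whp*
$$\|(I-V_r(T)V_r(T)^T)V_r(\bar T)\|\ge1-C/\sqrt d.$$

Thus the constant $c'$ of [3] can be replaced by any number above $a^*(\mu_r)$, whatever accuracy is required. Outside the exceptional values $\mu_r=\kappa_m$, no number below $a^*(\mu_r)$ works.

Both branches of $a^*$ occur for two equal clusters and $r=2$. For $(\tau^+,\tau^-)=(2,\frac12)$ we have $\mu_2<\kappa_1$, so the threshold is at most $\frac12$. For $(\tau^+,\tau^-)=(\frac12,\frac14)$ and $\eta\le\frac13$ we have $\mu_2=\frac12$, and the threshold is $(1-\frac23\,3^{1/4})^{-1}\approx8.16$.

**Proof sketch.** For finite $a$ the degrees do not concentrate uniformly, so we do not bound $\|T-\bar T\|$. We keep the random diagonal $\Delta(\lambda)$ and count the negative directions of $M(\lambda)$. When $a>a^*(\lambda)$, removing the expected low-rank part of $M(\lambda)$ leaves a matrix bounded below by $cD$. This excludes spurious eigenvalues. Below the threshold, many disjoint local structures create eigenvalues below $\mu_r$ and displace a planted direction.

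**Entrywise behavior.** Normalize the embedding as $X=\sqrt{nd}\,P^{-1/2}V_r(T)$, and let $U=[u_1,\dots,u_r]$.

**Theorem 2.** *Let $r$ be admissible and $a>a^*(\mu_r)$. Then whp $\Delta_i(\mu_l)\ge cd_i$ for all $i$ and all $l\le r$. Moreover, whp there is an orthogonal matrix $\Omega$ such that the columns $x_l$ of $X\Omega$ satisfy $\|x_l\|_\infty\le C$, $\|x_l-Zu_l\|^2\le Cn/d$, and*
$$\max_{i\in\Gamma}\big|\Delta_i(\mu_l)\,x_l(i)-(W(\mu_l)Zu_l)_i\big|\le\frac{Cd}{\log d}.$$

The position of a vertex is therefore determined by a vote among its neighbors. A positive edge has weight $1$ in this vote, and a negative edge has weight $-\mu_l$.

## 5 Misclassification and exact recovery under the SSBM

Now let $\pi_b=1/k$ and $\eta>0$, and put $s=(1-2\eta)/k$. The entries of $\delta^\pm$ reduce to the scalars $\delta^+=\eta+s\le\frac12$ and $\delta^-=1-\delta^+$. The pencil $(\mathsf Q,\mathsf P)$ has eigenvalues
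$$\mu=\frac{\eta+\tau^-\delta^-}{1-\eta+\tau^+\delta^+}\ \text{ on }\mathbf 1^\perp,\qquad \mu_0=\frac{\tau^-\delta^-}{\tau^+\delta^+}\ \text{ on }\mathbf 1,$$
and $\mu<\rho$ always holds. Define
$$f(t)=1-(1-\eta)e^{-t}-\eta e^t,\qquad \mathcal I(\mu)=\frac1k\max_{t>0}\,[f(t)+f(\mu t)]>0.$$
Let $\mathrm{Err}$ be the number of vertices misclassified by SPONGE with an optimal $k$-means partition, minimized over relabelings.

**Theorem 3.** *Suppose that either $r=k-1$ and $\mu<\mu_0$, or $r=k$ and $\mu_0<\rho$.*

*(i) Let $a>a^*(\mu_r)$. If $a\mathcal I(\mu)>1$, then $\mathrm{Err}=0$ whp. If $a\mathcal I(\mu)<1$, then $\mathrm{Err}=n^{1-a\mathcal I(\mu)+o(1)}$ whp.*

*(ii) If $a<a^*(\mu_1-)$, then $\mathrm{Err}\ge(1/k-o(1))n$ whp.*

For $r=k-1$, the version used in the experiments of [3], we have $\mu_1=\mu_r=\mu$. Provided $\mu\notin\{\kappa_m\}$, its exact recovery threshold is therefore
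$$a=\max\{a^*(\mu),\,1/\mathcal I(\mu)\}.$$

**Remark 1.** Part (i) holds, with the same proof, for any partition whose $k$-means cost is within a constant factor of the optimum and which assigns each point to a nearest centroid.

The benchmark is $\mathcal I_*=\frac2k(\sqrt{1-\eta}-\sqrt\eta)^2<1$. For a uniformly random balanced partition, no estimator achieves exact recovery whp when $a\mathcal I_*<1$ [11, Theorem 3.4]. For independent uniform labels, every estimator makes at least $n^{1-a\mathcal I_*-o(1)}$ errors in expectation [13, Theorem 1].

**Corollary 1.** *We have $\mathcal I(\mu)\le\mathcal I_*$, with equality if and only if $\tau^-\delta^--\tau^+\delta^+=1-2\eta$. Furthermore:*

*(a) For $\tau^+=1-2s$, $\tau^-=1+2s$ and $r=k-1$, Theorem 3(i) applies with $\mathcal I(\mu)=\mathcal I_*$ for every $a>1/2$. In particular, SPONGE recovers the clusters exactly whenever $a\mathcal I_*>1$.*

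*(b) For $\tau^\pm=1$ and $r=k-1$, the threshold in Theorem 1 is $1/2$ for all $k$ and $\eta$. The exact recovery threshold is $1/\mathcal I\big(\frac{1-s}{1+s}\big)>1/\mathcal I_*$.*

*(c) Whenever $r=k$ is admissible, $\mathcal I(\mu)<\mathcal I_*$.*

*Proof.* The function $f$ has maximum $(\sqrt{1-\eta}-\sqrt\eta)^2$, attained at a single positive point. So $\mathcal I(\mu)\le\mathcal I_*$, with equality exactly when $\mu=1$. This is the stated condition.

In (a), substitution gives $\mu=1<\mu_0$ and $\kappa_1>1$. Hence $a^*(\mu)\le\frac12$.

In (b), $\mu=\frac{1-s}{1+s}\in(\frac13,1)$, $\mu_0\ge1$ and $\kappa_1=1$. The positive path with two edges gives $\kappa_2\le1-1/\sqrt2<\frac13$. Hence $a^*=\frac12$ in a neighborhood of $\mu$.

In (c), $\rho$ is a mediant of $\mu_0$ and $\delta^+/\delta^-\le1$, so $\mu_0<\rho$ forces $\mu_0<1$. Then $\mu<1$, because $\mu$ is a mediant of $\mu_0$ and $\eta/(1-\eta)$. ∎

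For $k=2$ and $\eta=0.1$, for instance, the exact recovery threshold is about $2.865$ with the default parameters and exactly $2.5$ with the parameters in (a).

## 6 Discussion and future directions

The parameters $\tau^\pm$ have two effects. They decide which local structures produce spurious eigenvectors, and they fix the relative weight $\mu$ of a negative edge. The choice in Corollary 1(a) handles both, although it requires knowledge of $\eta$.

Our results are asymptotic, with $k$, $\pi$ and $\eta$ fixed. They leave open (i) the behavior at the critical values of $a$, and between the two one-sided limits when $\mu_r=\kappa_m$; (ii) the sharp misclassification exponent for unequal clusters; (iii) growing $k$; and (iv) the corresponding thresholds for SPONGE$_{sym}$.

## Appendix A. Concentration inequalities

Let $N^\pm=A^\pm-pZB^\pm Z^T$. We use the following form of [2, Corollary 3.12 and Remark 3.13]. If a symmetric $n\times n$ matrix has independent centered entries bounded by $1$, and the variances in each row sum to at most $d$, then its norm exceeds $C\sqrt d+t$ with probability at most $ne^{-t^2/C}$. Since $d\ge c\log n$, this and Chernoff's bound give, whp,
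$$\|N^\pm\|\le C\sqrt d,\qquad \max_id_i\le Cd.\tag{1}$$

We also use Chernoff's bound for a sum $Y$ of independent $[0,1]$-valued variables, in the form
$$\mathbb P(Y\ge t)\le(e\,\mathbb EY/t)^t.\tag{2}$$

Let $n_h^\pm(i)$ be the number of edges of sign $\pm$ from $i$ to $\mathcal C_h$.

**Lemma 1.** *Fix $b$ and real weights $w_h^\pm$. For $i\in\mathcal C_b$ put*
$$Y_i=\sum_{h,\pm}w_h^\pm n_h^\pm(i),\qquad \psi(t)=\sum_{h,\pm}\pi_hB^\pm_{bh}\big(1-e^{-tw_h^\pm}\big).$$

*(a) For fixed $t\ge0$ and $\gamma\in\mathbb R$, $\ \mathbb P(Y_i\le\gamma d)\le Ce^{-d(\psi(t)-t\gamma)}$.*

*(b) Suppose $\psi$ attains its maximum $\Psi$ at some $t_*>0$, and $0<a\Psi<1$. For every $\xi>0$ there is $\gamma>0$ such that whp at least $n^{1-a\Psi-\xi}$ pairwise nonadjacent vertices of $\mathcal C_b$ satisfy $Y_i\le-\gamma d$.*

*Proof.* Independence and $1+x\le e^x$ give $\mathbb Ee^{-tY_i}\le Ce^{-d\psi(t)}$. Markov's inequality proves (a).

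For (b), we may assume $\xi<1-a\Psi$. The function $\psi$ is strictly concave. Choose $t>t_*$ close enough to $t_*$ that $R=\psi(t)-t\psi'(t)$ satisfies $aR<a\Psi+\xi/2$. Put $\bar\nu_h^\pm=\pi_hB_{bh}^\pm$ and $\nu_h^\pm=\bar\nu_h^\pm e^{-tw_h^\pm}$. Summing over the indices with $\bar\nu>0$,
$$\sum\nu w=\psi'(t)<0,\qquad \sum\big[\nu\log(\nu/\bar\nu)-\nu+\bar\nu\big]=R.$$

Fix $S\subset\mathcal C_b$ of size $\lfloor n/\log^2n\rfloor$. Since $p|S|\to0$, whp at least half of $S$ is isolated in $G[S]$. The edges from distinct vertices of $S$ to $S^c$ are independent of each other and of $G[S]$. By Stirling's formula, a given $i\in S$ has exactly $\lfloor d\nu_h^\pm\rfloor$ edges of sign $\pm$ to $\mathcal C_h\setminus S$, for all $h$ and both signs, with probability $e^{-d(R+o(1))}$.

Given $G[S]$, the number of its isolated vertices with these counts is therefore binomial with mean $n^{1-aR+o(1)}$. This proves (b) with $\gamma=|\psi'(t)|/2$. ∎

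## Appendix B. Proof of Theorem 1

If $a>a^*(\mu_r)$, right-continuity of $a^*$ lets us fix $\lambda_+$ with
$$\mu_r<\lambda_+<\min\{\mu_{r+1},\rho\},\qquad a>a^*(\lambda_+).\tag{3}$$
In that case we set $m=m(\lambda_+)$ if $\lambda_+<\kappa_1$, and $m=1$ otherwise. Either way $ma>1$. When (3) is not assumed, $m$ is any fixed integer with $ma>1$.

### Step 1: The vertices of low degree

Choose $\varepsilon>0$ so small that $\varepsilon'=\varepsilon\log(e/\varepsilon)$ satisfies $\varepsilon'<\frac13$ and $m(1-\varepsilon')a>1$. Call a vertex *light* if $d_i\le\varepsilon d$, and *heavy* otherwise. Let $\mathcal L$ be the set of light vertices. A *light component* is a component of $G[\mathcal L]$.

**Lemma 2.** *Whp the following hold.*

1. *$|\mathcal L|\le ne^{-d/2}$.*
2. *Every light component is a tree with fewer than $m$ vertices, and every vertex has fewer than $m$ light neighbors.*
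3. *Every heavy vertex lies in $\Gamma$. In particular, all other components of $G$ have fewer than $m$ vertices.*

*Proof.* The exponential Markov inequality with parameter $\log(1/\varepsilon)$ shows that a vertex has at most $\varepsilon d$ neighbors outside a given set of at most $m+1$ vertices with probability at most $Ce^{-(1-\varepsilon')d}$. Markov's inequality gives item 1.

For vertices of the given set, these events are independent of each other and of the edges inside the set. So the expected number of trees on $m$ light vertices, or of stars with $m$ light leaves, is at most $Cnd^me^{-m(1-\varepsilon')d}=o(1)$. The expected number of cycles of length less than $m$ through a light vertex is at most $Cd^me^{-(1-\varepsilon')d}=o(1)$. This gives item 2.

For item 3, let $S$ be a component of $G$ with $|S|\le n/2$. We have $A^++A^-=p\mathbf 1\mathbf 1^T+N^++N^-$. No edge leaves $S$, so (1) gives $p|S||S^c|\le C\sqrt{d|S||S^c|}$, and hence $|S|\le Cn/d$. It follows that
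$$\sum_{i\in S}d_i\le p|S|^2+C\sqrt d\,|S|\le C\sqrt d\,|S|.$$
If $S$ contained a heavy vertex, each of its light components would be adjacent to a heavy vertex. By item 2, at least $|S|/m^2$ of its vertices would then be heavy, contradicting the last display. ∎

From now on we work on the event that (1) and Lemma 2 hold.

For $i\in\Gamma$, let $G^{(i)}$ be $G$ with the edges at $i$ deleted. Let $\Gamma^{(i)}$ be the union of its components with more than $m$ vertices. Matrices with superscript $(i)$ are formed from $G^{(i)}$ and restricted to $\Gamma^{(i)}$. The words light and heavy always refer to degrees in $G$.

The set $\Gamma^{(i)}\subset\Gamma$ contains all heavy vertices other than $i$. Its complement in $\Gamma$ consists of $i$ and fewer than $m$ light trees attached to $i$. Consequently
$$|\Gamma\setminus\Gamma^{(i)}|\le m^2,\qquad \sum_{j\in\Gamma^{(i)}}\frac1{d_j^{(i)}}\le\frac{Cn}d,\qquad \sum_{j\in\Gamma^{(i)},\,j\sim i}\frac1{d_j^{(i)}}\le C.\tag{4}$$
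Likewise $\sum_{j\in\Gamma}1/d_j\le Cn/d$.

### Step 2: Lower bounds for the centered matrices

Define
$$P^\circ=D^-+\tau^+D^+-N^-,\qquad K(\lambda)=\Delta(\lambda)-N^++\lambda N^-,$$
so that
$$P=P^\circ-pZB^-Z^T,\qquad M(\lambda)=K(\lambda)-pZ(B^+-\lambda B^-)Z^T.\tag{5}$$
Unless stated otherwise, all matrices, including $Z$, are now restricted to $\Gamma$.

**Lemma 3.** *We have $P^\circ\succeq cD$. Under (3), whp the following also hold for all $\lambda\in[0,\lambda_+]$.*

1. *$\Delta_j(\lambda)\ge cd_j$ for all $j$.*
2. *$M(\lambda)_{SS}\succeq cD_{SS}$ for every light component $S\subset\Gamma$.*
3. *$K(\lambda)\succeq cD$, and $K^{(i)}(\lambda)\succeq cD^{(i)}$ for all $i\in\Gamma$.*

*Proof.* If $\lambda_+<\kappa_1$, then $\alpha,\beta\ge c$ and item 1 is immediate. Otherwise $aJ(\lambda_+)>1$. Lemma 1(a), with weights $\alpha,\beta$ and a small $\gamma>0$, then shows by a union bound that whp $\Delta_j(\lambda_+)\ge\gamma d$ for all $j$. Item 1 follows from (1), since $\Delta_j(\lambda)$ is nonincreasing in $\lambda$.

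In item 2 we may assume $\lambda_+<\kappa_1$, since otherwise $m=1$ and $\mathcal L$ is empty. The tree $S$, together with one edge leaving it, forms a pendant tree $F$ with at most $m-1$ nonroot vertices. By the definition of $m$,
$$Q_F-\lambda P_F\succeq(\kappa_{m-1}-\lambda_+)P_F\succeq cI.$$
Each further edge leaving $S$ adds $\alpha\ge c$ or $\beta\ge c$ to the diagonal entry of its endpoint in $S$. Degrees in $F$ are at most $m$, so item 2 follows.

For item 3, write $x=x'+x''$ for the light and heavy parts of a vector on $\Gamma$. By (5),
$$x^TKx=x''^TKx''+x'^TMx'+2x'^TMx''+O(p\|x'\|_1\|x\|_1).$$
The first term is at least $c\,x''^TDx''$, by item 1 and (1). The second is at least $c\,x'^TDx'$, by item 2. Every vertex has fewer than $m$ light neighbors, so Cauchy–Schwarz over the edges gives
$$|x'^TMx''|\le C(x'^TDx')^{1/2}\sqrt m\,\|x''\|\le Cd^{-1/2}x^TDx.$$
Finally,
$$p\|x'\|_1\|x\|_1\le p\sqrt{n|\mathcal L|}\,\|x\|^2\le de^{-d/4}x^TDx.$$
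Hence $K(\lambda)\succeq cD$.

The same argument applies to $G^{(i)}$ on $\Gamma^{(i)}$. Degrees there change by at most one, and the noise matrices are principal submatrices of $N^\pm$. Each light component in $\Gamma^{(i)}$ is again a tree with fewer than $m$ vertices and with an edge to a heavy vertex.

It also applies to $P^\circ$, with $P$ in place of $M$, and does not then need (3). Indeed, the diagonal coefficients $\tau^+$ and $1$ are positive, and $P_F\succeq cI$ for the finitely many trees involved. ∎

### Step 3: Counting the small eigenvalues

Let $\Phi=(nd)^{-1/2}P^{1/2}ZU$, with columns $\phi_l$, and let $\bar\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_r)$.

**Lemma 4.** *We have $P\succeq cD$ and*
$$\|\Phi^T\Phi-I\|+\|T\Phi-\Phi\bar\Lambda\|\le Cd^{-1/2}.\tag{6}$$
*Under (3), whp $\lambda_{r+1}>\lambda_+$.*

*Proof.* Let $H$ be a fixed linear combination of $P$ and $Q$, and let $\mathsf H$ be the same combination of $\mathsf P$ and $\mathsf Q$. On the full vertex set, the degree vectors equal $dZ\delta^\pm+N^\pm\mathbf 1$. So by (1), for $u\in\mathbb R^k$ the vector $e=HZu-dZ\mathsf Hu$ satisfies
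$$\|e\|\le C\sqrt{nd}\,\|u\|,\qquad \|e\|_\infty\le Cd\|u\|.\tag{7}$$
Restriction to the component $\Gamma$ commutes with $H$. Use the first bound on heavy vertices, and the second, with $|\mathcal L|\le ne^{-d/2}$, on light ones. This gives, on $\Gamma$,
$$\|D^{-1/2}e\|\le C\sqrt n\,\|u\|.\tag{8}$$

Write a vector on $\Gamma$ as $x=Zu+y$ with $Z^Ty=0$. Since $Z^TZ=n\Pi+O(|\mathcal L|)$, (8) yields
$$x^THx=nd\,u^T\Pi\mathsf Hu+y^THy+O(d^{-1/2})\big(nd\|u\|^2+y^TDy\big).\tag{9}$$

Take $H=P$. By (5) and Lemma 3, $y^TPy=y^TP^\circ y\ge c\,y^TDy$. So (9) gives
$$x^TPx\ge c(nd\|u\|^2+y^TDy)\ge c\,x^TDx.$$
With $y=0$, (9) also bounds the first term of (6). For the second term, note that $(T-\mu_l)\phi_l=(nd)^{-1/2}P^{-1/2}M(\mu_l)Zu_l$, and apply (8) with $H=M(\mu_l)$.

Finally take $H=M(\lambda_+)$. Then $y^THy=y^TK(\lambda_+)y\ge c\,y^TDy$. Also $u^T\Pi\mathsf Hu\ge c\|u\|^2$ for $u\in\operatorname{span}(u_{r+1},\dots,u_k)$. By (9), $M(\lambda_+)$ is positive definite on a subspace of codimension $r$. The Courant–Fischer theorem gives $\lambda_{r+1}>\lambda_+$. ∎

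### Step 4: Spurious eigenvalues below the threshold

**Lemma 5.** *If $0<\lambda<\rho$ and $a<a^*(\lambda-)$, there is a constant $\lambda_-<\lambda$ such that whp $\lambda_r\le\lambda_-$.*

*Proof.* Choose $\lambda_-\in(0,\lambda)$ with $\lambda_-\ne\kappa_1$ and $a<a^*(\lambda_-)$. It suffices to find $r$ nonzero vectors on $\Gamma$, with disjoint and mutually nonadjacent supports, each satisfying $x^TM(\lambda_-)x\le0$. The form is then nonpositive on their span.

Suppose first that $\lambda_->\kappa_1$. Apply Lemma 1(b) with weights $\alpha,\beta$ to a cluster attaining the minimum in $J(\lambda_-)$. It gives $r$ nonadjacent vertices with $\Delta_i(\lambda_-)\le-\gamma d$. Their degrees tend to infinity, so they lie in $\Gamma$. Their indicator vectors suffice.

Now suppose that $\lambda_-<\kappa_1$. There is a pendant tree $F$ with $j\le m(\lambda_-)$ nonroot vertices for which $Q_F-\lambda_-P_F$ is not positive definite. Note that $ja<1$. Let $F'$ be $F$ without its root, and let $S$ contain $\lfloor n/\log^2n\rfloor$ vertices from each cluster.

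Let $Y$ count the components of $G[S]$ that are isomorphic to $F'$ as signed graphs. The vertices of $F'$ can be assigned to clusters so that exactly the negative edges run between clusters. Therefore
$$\mathbb EY\ge c|S|^jp^{j-1}(1-p)^{j|S|}=n^{1-o(1)}.$$
Resampling one pair changes $Y$ with probability at most $2p$, and by at most $2$. The Efron–Stein inequality gives $\operatorname{Var}Y\le Cp|S|^2\le n$. Hence $Y\ge n^{1-o(1)}$ whp. By Markov's inequality, whp all but $o(n)$ vertices of $S^c$ also have degree at least $m$ in $G[S^c]$.

Condition on $G[S]$ and $G[S^c]$. Call a copy of $F'$ *good* if exactly one edge leaves it, this edge completes it to a copy of $F$, and the root has degree at least $m$ in $G[S^c]$. The copies are good independently, each with probability at least
$$cd(1-p)^{jn}=n^{-ja+o(1)}.$$
Since $ja<1$, whp at least $r$ copies are good. They lie in $\Gamma$ by Lemma 2 and are mutually nonadjacent. On each of them $M(\lambda_-)$ restricts to $Q_F-\lambda_-P_F$, which supplies the required vector. ∎

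### Step 5: Combining the estimates

We first compare $\Phi$ with $V_r(\bar T)$, working on all $n$ vertices. Let
$$\tilde P=d\operatorname{diag}\big(Z(\delta^-+\tau^+\delta^+)\big)-pZB^-Z^T,\qquad \tilde Q=d\operatorname{diag}\big(Z(\delta^++\tau^-\delta^-)\big)-pZB^+Z^T,$$
and $\tilde T=\tilde P^{-1/2}\tilde Q\tilde P^{-1/2}$. The matrices $\tilde P,\tilde Q$ have spectra in $[cd,Cd]$ and differ from $\mathbb EP,\mathbb EQ$ by $O(p)$ in norm. Hence $\|\tilde T-\bar T\|=O(1/n)$.

On the range of $Z$, the matrix $\tilde T$ has eigenvalues $\mu_l$ and orthonormal eigenvectors $\tilde\phi_l=(nd)^{-1/2}\tilde P^{1/2}Zu_l$. On the orthogonal complement, its eigenvalues are the ratios in the definition of $\rho$. Since $r$ is admissible, the Davis–Kahan theorem shows that $V_r(\bar T)$ equals $[\tilde\phi_1,\dots,\tilde\phi_r]$ up to an orthogonal factor and an error $O(1/n)$.

Suppose $z$ is in the range of $Z$ and $\tilde Pz=\omega z$. Then (7) gives
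$$\|(P^{1/2}-\sqrt\omega)z\|\le\|(P-\omega)z\|/\sqrt\omega\le C\|z\|.$$
Expand $Zu_l$ in such eigenvectors. Discarding the rows outside $\Gamma$ changes $P^{1/2}Zu_l$ by at most $C\sqrt{d|\mathcal L|}$. Thus $\|\phi_l-\tilde\phi_l\|\le Cd^{-1/2}$, and it suffices to prove the theorem with $\Phi$ in place of $V_r(\bar T)$.

Write $V=V_r(T)$. In case (i), Lemma 4 shows that $T-\mu_l\succeq(\lambda_+-\mu_r)I$ on the orthogonal complement of the range of $V$, for each $l\le r$. By (6), $\|(I-VV^T)\Phi\|\le Cd^{-1/2}$.

In case (ii), Lemma 5 gives $\lambda_r\le\lambda_-<\mu_r$. By (6),
$$(\mu_r-\lambda_-)\|V^T\phi_r\|\le\|V^T(T-\mu_r)\phi_r\|\le Cd^{-1/2}.$$
Hence $\|(I-VV^T)\phi_r\|\ge1-Cd^{-1/2}$. ∎

## Appendix C. Proof of Theorem 2

We keep (3) and the events of Appendix B. The bound on $\Delta_i(\mu_l)$ is item 1 of Lemma 3.

### Step 1: Aligning the eigenvectors

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $R=V^T\Phi$. By Appendix B, each of $\Phi-VR$, $R^TR-I$ and $\Lambda R-R\bar\Lambda$ has norm $O(d^{-1/2})$. Replacing $R$ by its orthogonal polar factor and applying Weyl's inequality gives
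$$|\lambda_l-\mu_l|\le Cd^{-1/2}\qquad(l\le r).\tag{10}$$

Consequently $R_{ll'}=O(d^{-1/2})$ whenever $\mu_l\ne\mu_{l'}$. Set these entries to zero and let $\Omega$ be the polar factor of the result. Then $\Omega$ mixes only indices with the same $\mu_l$, and $\|V\Omega-\Phi\|\le Cd^{-1/2}$. Since $P\succeq cD$,
$$\|D^{1/2}(X\Omega-ZU)\|\le C\sqrt n.\tag{11}$$

Fix $l\le r$. Let $x$ and $u$ be the $l$-th columns of $X$ and $U\Omega^T$, and put $\lambda=\lambda_l$ and $\zeta=1+\|x\|_\infty$. By (11) and Cauchy–Schwarz,
$$\|x-Zu\|_1\le Cn/\sqrt d.\tag{12}$$
By (5), the equation $M(\lambda)x=0$ becomes
$$K(\lambda)x=dZq,\qquad q=(B^+-\lambda B^-)Z^Tx/n,$$
and (12) gives $\|q\|\le C$.

### Step 2: Leave-one-out vectors

The triple $(\lambda,q,u)$ is random, so we use a grid. Consider all $(\lambda',q',u')\in n^{-1}\mathbb Z^{2k+1}$ with $\lambda'\in[0,\lambda_+]$ and $\|q'\|,\|u'\|\le C$. For each grid point and each $i\in[n]$, define on $\Gamma^{(i)}$
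$$y=dK^{(i)}(\lambda')^{-1}Zq',\qquad v=y-Zu'.$$
Take $y=0$ if the matrix is singular, and extend $v$ by zero. The vector $v$ is a function of $G^{(i)}$, so it is independent of the edges at $i$.

Put $\|v\|_*=\max\{\|v\|_\infty,\sqrt d\,\|v\|_1/n\}$. Given $G^{(i)}$ with $v\neq0$, the sum $\sum_{j\sim i}|v_j|/\|v\|_*$ has independent terms in $[0,1]$ and mean at most $\sqrt d$. By (2), it exceeds $C_1d/\log d$ with probability at most $e^{-C_1d/3}$. This is at most $n^{-2k-3}$ for a large constant $C_1$. There are $O(n^{2k+2})$ choices of vertex and grid point, so whp all of them satisfy
$$\sum_{j\sim i}|v_j|\le\frac{Cd}{\log d}\,\|v\|_*.\tag{13}$$

### Step 3: Comparison with the eigenvector

Fix $i\in\Gamma$ and take the grid point nearest to $(\lambda,q,u)$. On $\Gamma^{(i)}$, put $w=x-y$ and $e=K^{(i)}(\lambda')w$. Subtracting the equations for $x$ and $y$ shows that $e_j$ has three sources.

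- Rounding to the grid contributes $O(d\zeta/n)$, since the rows of $\partial_\lambda K^{(i)}$ have absolute sums $O(d)$.
- The diagonal of $K(\lambda)$ changes only at neighbors of $i$, and there by $O(1)$.
- At most $m^2$ columns are dropped. Their entries in row $j\in\Gamma^{(i)}$ are $O(p)$, except for an entry of size $O(1)$ in column $i$ when $j\sim i$.

Thus $|e_j|\le C\zeta(\mathbf 1_{j\sim i}+p)$. By (4) and $p^2n/d\le1$, we get $\|(D^{(i)})^{-1/2}e\|\le C\zeta$. Lemma 3 gives $c\,w^TD^{(i)}w\le w^Te$, and hence $\|(D^{(i)})^{1/2}w\|\le C\zeta$. Using (4) again,
$$\|w\|_\infty\le C\zeta,\qquad \|w\|_1\le C\zeta\sqrt{n/d},\qquad \sum_{j\in\Gamma^{(i)},\,j\sim i}|w_j|\le C\zeta.$$

On $\Gamma^{(i)}$ we have $v=(x-Zu)-w+Z(u-u')$. Together with (12), this gives $\|v\|_*\le C\zeta$. Now apply (13), and bound directly the contribution of the at most $m^2$ neighbors of $i$ outside $\Gamma^{(i)}$. We obtain
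$$\max_{i\in\Gamma}\sum_{j\sim i}|x_j-(Zu)_j|\le\frac{C\zeta d}{\log d}.\tag{14}$$

### Step 4: Bounding the largest entry

The eigenvalue equation reads $\Delta_i(\lambda)x_i=(W(\lambda)x)_i$. For heavy $i$ we have $\Delta_i(\lambda)\ge cd$, so (14) gives
$$|x_i|\le\zeta':=C+C\zeta/\log d.$$

On a light component $S\subset\Gamma$, the equation reads $M(\lambda)_{SS}x_S=g$. Here $g$ collects the contributions of heavy neighbors, so $|g_j|\le Cd_j\zeta'$. By Lemma 3, $z=\Delta(\lambda)_{SS}^{-1}g$ satisfies $\|z\|_\infty\le C\zeta'$. Moreover,
$$M(\lambda)_{SS}(x_S-z)=W(\lambda)_{SS}\,z.$$
Since $|S|<m$ and $M(\lambda)_{SS}\succeq cI$, we get $\|x_S\|_\infty\le C\zeta'$.

Therefore $\zeta\le C+C\zeta/\log d$, which gives $\zeta\le C$ for large $n$. By (14) and (10),
$$\max_{i\in\Gamma}|\Delta_i(\mu_l)x_i-(W(\mu_l)Zu)_i|\le Cd/\log d.$$
These bounds pass from $(X,U\Omega^T)$ to $(X\Omega,U)$, because $\Omega$ mixes only columns with equal $\mu_l$. The Euclidean bound follows from (11) on heavy vertices, and from $\zeta\le C$ and $|\mathcal L|\le ne^{-d/2}$ on light ones. ∎

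## Appendix D. Proof of Theorem 3

In both cases of the theorem, $r$ is admissible.

### Step 1: The decision rule of $k$-means

Assume $a>a^*(\mu_r)$. An orthogonal transformation does not affect $k$-means, so we replace $X$ by $X\Omega$ and denote its rows by $X_i$. Let $\theta_1,\dots,\theta_k$ be the rows of $U$.

We may choose $U$ so that $k-1$ of its columns span $\mathbf 1^\perp$ and have eigenvalue $\mu$, while any remaining column is constant. The former columns form a matrix $U_*$ with $U_*U_*^T=\omega(I-\mathbf 1\mathbf 1^T/k)$ for a constant $\omega>0$. In particular, the $\theta_b$ are distinct and have equal norms.

By Theorem 2, the planted partition has $k$-means cost $O(n/d)$, and hence so does the computed one. By the triangle inequality, the squared distances from each vertex's $\theta_b$ to its assigned centroid sum to $O(n/d)$. Each $\theta_b$ is therefore within $O(d^{-1/2})$ of some centroid. Since the $\theta_b$ are distinct, we can label the centroids so that $\|\hat\theta_b-\theta_b\|\le Cd^{-1/2}$.

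The rows $X_i$ are bounded, so for $h\ne b$,
$$\|X_i-\hat\theta_h\|^2-\|X_i-\hat\theta_b\|^2=2\langle X_i,\theta_b-\theta_h\rangle+O(d^{-1/2}).$$
For $i\in\mathcal C_b$ put
$$Y_i^h=n_b^+(i)-\mu n_b^-(i)-n_h^+(i)+\mu n_h^-(i).$$
Theorem 2 and the formula for $U_*U_*^T$ give, uniformly over $i\in\mathcal C_b\cap\Gamma$,
$$\Delta_i(\mu)\big(\|X_i-\hat\theta_h\|^2-\|X_i-\hat\theta_b\|^2\big)=2\omega Y_i^h+O(d/\log d),\qquad \Delta_i(\mu)>0.$$

Fix $\gamma>0$. A vertex with $|Y_i^h|\ge\gamma d$ has diverging degree, so it lies in $\Gamma$. Every point is assigned to a nearest centroid. So for large $n$, vertex $i$ is classified correctly if $Y_i^h\ge\gamma d$ for all $h\ne b$. It is misclassified if $Y_i^h\le-\gamma d$ for some $h\neq b$.

### Step 2: Counting the errors

For $Y_i^h$, the function in Lemma 1 is $\psi(t)=(f(t)+f(\mu t))/k$. Since $0<\eta<1/2$, it attains its maximum $\mathcal I(\mu)$ at some $t_*>0$.

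By Lemma 1(a), the expected number of vertices with $\min_{h\neq b}Y_i^h<\gamma d$ is at most $Cne^{-d(\mathcal I(\mu)-t_*\gamma)}$. If $a\mathcal I(\mu)>1$, this tends to zero for small $\gamma$, so $\mathrm{Err}=0$ whp.

Suppose $a\mathcal I(\mu)<1$, and fix $\xi>0$. For small $\gamma$, Markov's inequality shows that whp there are at most $n^{1-a\mathcal I(\mu)+\xi}$ errors. Lemma 1(b) shows that whp there are at least $n^{1-a\mathcal I(\mu)-\xi}$. Our labeling of the centroids makes $o(n)$ errors, so it is the labeling that defines $\mathrm{Err}$. This proves (i).

### Step 3: Localization below the threshold

Assume $a<a^*(\mu_1-)$. By Lemma 5, whp every column $x$ of $X$ has an eigenvalue $\lambda\in[0,\lambda_-]$, where $\lambda_-<\mu_1$. Since $\mu_1$ is the smallest eigenvalue of $\tilde T$, we have $\tilde Q-\lambda\tilde P\succeq cdI$.

For a small constant $\xi>0$, let $\mathcal B$ be the set of $i\in\Gamma$ with $|d_i^\pm-d\delta^\pm|>\xi d$ for at least one sign. Let $\mathcal R=\Gamma\setminus\mathcal B$. By the Chernoff and Markov inequalities, $|\mathcal B|\le n^{1-c}$ whp. On $\mathcal R$, the matrix $M(\lambda)$ differs from $\tilde Q-\lambda\tilde P$ by $O(\xi d+\sqrt d)$ in norm. Hence, for a constant $C_2$,
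$$cdI\preceq M(\lambda)_{\mathcal R\mathcal R}\preceq C_2dI,\qquad x_{\mathcal R}=M(\lambda)_{\mathcal R\mathcal R}^{-1}W(\lambda)_{\mathcal R\mathcal B}\,x_{\mathcal B}.$$

We approximate the inverse by a polynomial, in the manner of [5]. Truncate the series
$$M(\lambda)_{\mathcal R\mathcal R}^{-1}=\frac1{C_2d}\sum_{j\ge0}\Big(I-\frac{M(\lambda)_{\mathcal R\mathcal R}}{C_2d}\Big)^j$$
after $\ell=\lceil\sqrt{\log n}\,\rceil$ terms. Since $\|W(\lambda)\|\le Cd$, the vector $x$ is within $Ce^{-c\ell}\|x\|$ of a vector supported within graph distance $\ell$ of $\mathcal B$. That support has size at most $n^{1-c}(Cd)^{\ell+1}=n^{1-c+o(1)}$. By Cauchy–Schwarz,
$$\|x\|_1\le C\sqrt n\,e^{-c\ell}\|x\|.\tag{15}$$

### Step 4: Failure of $k$-means on localized vectors

The $k$-means cost of a partition equals $\|X\|_F^2$ minus its *gain*
$$\sum_{\text{parts }S}\frac1{|S|}\Big\|\sum_{i\in S}X_i\Big\|^2.$$
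By (15), a partition whose parts all have size at least $n/\log n$ has gain at most $C(\log n)e^{-c\ell}\|X\|_F^2$.

On the other hand, some column of $X$ or $-X$ has positive entries $z_1\ge z_2\ge\cdots$ with $\sum_jz_j^2\ge\|X\|_F^2/(2r)$. Let $g=\max_j(z_1+\dots+z_j)^2/j$. Then $z_j^2\le g/j$ for every $j$, and summing gives $g\ge c\|X\|_F^2/\log n$. Separate a set attaining $g$ from the other vertices, and refine the result arbitrarily into $k$ parts. Refinement does not decrease the gain, so this partition has gain at least $g$.

Since $(\log n)^2e^{-c\ell}\to0$, every optimal partition has a part of size less than $n/\log n$. Under any relabeling, all but $o(n)$ vertices of the planted cluster matched to that part are misclassified. Hence $\mathrm{Err}\ge n/k-o(n)$, which proves (ii). ∎
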